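# Threshold Warnings Are Optimal for V2V Broadcast with Endogenous Accidents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle-to-vehicle (V2V) warning changes how people drive, and therefore changes the risk that it reports. The closest analyses of this feedback optimize a single display probability. We optimize over all history-dependent broadcast systems. Our setting is one road in continuous time, with a persistent hidden accident state, noisy reports from any finite alphabet, and identical Bayesian drivers who see only the current message. We prove that every equilibrium is matched in accident probability, at no greater cost to any driver, by a rule that warns when the filtered accident probability exceeds a constant. The main step is a closed-loop Neyman–Pearson lemma, obtained from a curvature bound that Bayesian updating preserves. We use it to characterize the least equilibrium accident probability at every adoption level.

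## 1. Introduction

A vehicle-to-vehicle (V2V) safety system receives imperfect reports about the road and must decide when to warn. If accidents were exogenous, the lemma of Neyman and Pearson (1933) would supply the answer: warn when the posterior probability of an accident is high. But drivers respond to warnings. A warning now lowers the future accident risk, which changes both the future reports and the credibility of future warnings. The designer thus controls the distribution that it is testing.

It is well understood that information can worsen traffic equilibria (Acemoglu et al., 2018). Bayesian persuasion (Kamenica and Gentzkow, 2011) has been used to manage this effect when the road state is exogenous (Wu and Amin, 2019; Zhu and Savla, 2022). In dynamic persuasion, Ely (2017) and Renault et al. (2017) let the state evolve, and Arieli et al. (2024) let the sender learn it gradually, but receivers do not affect it. Lingenbrink and Iyer (2019) and Iyer et al. (2023) let receivers drive the state, and we adopt their long-run notion of beliefs. Their sender observes the state, which makes the design problem a linear program.

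When the state is both endogenous and hidden, the designer faces a partially observed control problem. Even with two states, such problems need not have monotone solutions (Ross, 1971). Structural results typically use order and supermodularity assumptions (Lovejoy, 1987), restrictions on persistence (Meshram et al., 2018), or deterministic belief dynamics (Dance and Silander, 2019). In our problem, the immediate benefit of a warning and its future cost both increase with the belief, so monotonicity of the two terms does not decide the question.

The closest work is the V2V model of Gould and Brown (2022), extended to false positives and social cost by Gould and Brown (2023). Liu, Brown, and Paarporn (2026) correct its consistency equation. They show that adoption can increase accidents under a fixed display probability, but not under the best one, and they leave noisy warnings and temporal effects for future work. In these papers the designer chooses only how often to display a detection.

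We ask which warning system is best when this restriction is removed. For one road and identical drivers who see only the current message, our contributions are the following.

- We prove a closed-loop Neyman–Pearson lemma. Among all policies that warn a given fraction of the time, a threshold on the filtered accident probability covers the most accident time. No condition is imposed on the report distributions or on the strength of the feedback.
- We show that threshold rules dominate all broadcast systems, for safety and social cost simultaneously. If accident risk is affine in the reckless mass, they also dominate private messaging.
- We characterize the least equilibrium accident probability and show that it weakly decreases with adoption when sensing does not deteriorate. When drivers without V2V split between the two actions, the adoption level needed for a safety gain is the same for every informative sensor.

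Section 2 sets up the model and Section 3 states the results. Section 4 contains the proofs. Sections 5 and 6 discuss consequences and limitations.

## 2. Model

### 2.1 Model Setup

At each time $t\ge0$, a platoon of unit mass passes along a road. A fraction $y\in(0,1]$ of it is V2V-equipped. Each driver is careful or reckless.

The state $A_t\in\{0,1\}$ indicates whether an accident is present. It is *renewed* at the jumps of a unit-rate Poisson process. If the platoon passing at a renewal has reckless mass $D$, the new state is $1$ with probability $p(D)$. The function $p:[0,1]\to[0,1]$ is continuous and strictly increasing.

A *sensor* is a tuple $(\sigma,\eta,f_0,f_1)$, where $f_0$ and $f_1$ are distributions on a finite alphabet. Each renewal is *noticed* independently with probability $\eta\in[0,1]$. A report arrives just after each noticed renewal, and also at the jumps of an independent Poisson process of rate $\sigma\ge0$. Each report is a fresh draw from $f_{A_t}$. Thus $\eta=0$ gives a hidden Markov chain sampled by passing cars. The sensor is *informative* if $\sigma+\eta>0$ and $f_0\ne f_1$.

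A *broadcast system* has a finite message set and selects a lottery $\pi_t$ over it at each time. All V2V drivers in the current platoon see one common draw from $\pi_t$. The lottery may be any predictable function of the designer's information. This consists of the reports and their times, the noticed renewals, the messages shown at those renewals, and a private random seed. Only the draws at renewal times affect the road.

A *private system* instead draws from a finite set of assignments. Each assignment specifies the fraction of V2V drivers, chosen symmetrically, who see each message.

### 2.2 Equilibrium Definition

Drivers observe neither the time nor the history, so their beliefs are long-run frequencies. Write
$$\langle X\rangle=\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^T X_t\,dt .$$
If the limits do not exist, they may be taken along any sequence of horizons on which they do. Define
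$$P=\langle A\rangle,\qquad \Pr(j)=\langle\pi(j)\rangle,\qquad \Pr(j,A)=\langle\pi(j)A\rangle .$$

We use the costs of Gould and Brown (2022). Recklessness costs $r>1$ when an accident is present, care costs $1$ when none is, and the other costs are zero. A driver is therefore indifferent at the belief
$$\tau=\frac1{1+r}.$$

A profile specifies the reckless non-V2V mass $x_{\rm n}\in[0,1-y]$ and the reckless V2V mass $x_j\in[0,y]$ after each message $j$. It is an *equilibrium* if the frequencies it generates satisfy
$$
\begin{aligned}
x_{\rm n}>0&\Rightarrow P\le\tau, & x_{\rm n}<1-y&\Rightarrow P\ge\tau,\\
x_j>0&\Rightarrow \Pr(j,A)\le\tau\Pr(j),\quad & x_j<y&\Rightarrow \Pr(j,A)\ge\tau\Pr(j).
\end{aligned}\tag{1}
$$
The equilibrium costs of non-V2V and V2V drivers are
$$J_{\rm n}=\min\{1-P,\;rP\},\qquad J_{\rm v}=\sum_j\min\{\Pr(j)-\Pr(j,A),\;r\Pr(j,A)\}.$$
A system with a single message reproduces the road without V2V. Its equilibrium accident probability $P^0$ is the median of $p(0)$, $\tau$, and $p(1)$.

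### 2.3 Relation to the Static Model

Averaging the evolution equation for $\mathbb EA_t$ gives
$$P=\sum_j\Pr(j)\,p(x_{\rm n}+x_j).\tag{2}$$
This is the corrected consistency equation of Liu et al. (2026). Their model is the special case with $\sigma=0$, $\eta=1$, and a detector that finds an accident with probability $q(y)$ and has no false positives. Their policy displays a detection, with probability $\beta$, until the next renewal.

### 2.4 Alarm Policies and Threshold Rules

Fix $0\le h_0<h_1\le1$, and put $\Delta=h_1-h_0$ and $b=1-\eta$. An *alarm policy* is a system with two messages, warning and silence, under which a renewal produces an accident with probability $h_0$ and $h_1$, respectively.

Let $a_t$ be the probability of a warning, and let $u_t=h_1-\Delta a_t$. The *frequency* of the policy is $s=\langle a\rangle$, and its *coverage* is $Q=\langle aA\rangle$. By (2),
$$P=h_1-\Delta s.\tag{3}$$

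Let $m_t$ be the designer's posterior probability that $A_t=1$. Then $P=\langle m\rangle$ and $Q=\langle am\rangle$. Observed events occur at rates that do not depend on the state, so between them
$$\dot m_t=b(u_t-m_t).\tag{4}$$
A report $\omega$ has probability $L_\omega(m)=mf_1(\omega)+(1-m)f_0(\omega)$ and moves the belief to $m_\omega=mf_1(\omega)/L_\omega(m)$. A noticed renewal resets the belief to $h_0$ or $h_1$, according to the message shown, before its report is processed.

Define the Bayes operator
$$KG(m)=\sum_\omega L_\omega(m)\,G(m_\omega).$$
For $G\in C^1[0,1]$, the long-run drift of $\mathbb EG(m_t)$ is zero. Hence every alarm policy satisfies
$$\big\langle b(u-m)G'(m)+\sigma(KG-G)(m)-\eta G(m)\big\rangle+\eta\big[sKG(h_0)+(1-s)KG(h_1)\big]=0.\tag{5}$$

A *threshold rule* with threshold $\theta\in[0,1]$ warns when $m>\theta$, is silent when $m<\theta$, and warns with a fixed probability $\gamma$ when $m=\theta$. If $b>0$, we take the $\gamma$ that minimizes $|u-\theta|$. The flow (4) then rests at $\theta$ if $\theta\in[h_0,h_1]$ and passes through it otherwise.

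## 3. Main Results

We first solve the control problem for fixed driver responses. We then pass to equilibria, and finally to the effect of adoption.

### 3.1 Threshold Rules Maximize Coverage

**Theorem 1.** *Fix any sensor and any $0\le h_0<h_1\le1$. For each $s\in[0,1]$, some threshold rule has frequency $s$ and has the greatest coverage among all alarm policies of frequency $s$. Its frequency and coverage exist as ordinary limits and do not depend on the initial belief.*

We denote this greatest coverage by $Q^*(s)$. When $\eta<1$, policies of equal frequency can generate different distributions of beliefs, so the classical exchange argument does not apply.

### 3.2 Threshold Rules Dominate Every Broadcast System

**Theorem 2.** *Fix $y$, $p$, $r$, and any sensor. For every equilibrium of every broadcast system, there is a threshold rule with an equilibrium in which V2V drivers are careful exactly when warned, the values of $x_{\rm n}$, $P$, and $J_{\rm n}$ are unchanged, and $J_{\rm v}$ is no larger. If $p$ is affine, the same holds for every equilibrium of every private system.*

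Graded alerts and memory beyond the current belief therefore bring no gain. This holds whether the designer minimizes accidents, the social cost $(1-y)J_{\rm n}+yJ_{\rm v}$, or one subject to an upper bound on the other.

### 3.3 Optimal Safety and Adoption

Let $P^*(y)$ be the infimum of $P$ over all broadcast systems and their equilibria. The sensor may depend on $y$. We say that it *improves with adoption* if $\sigma$ and $\eta$ are weakly increasing in $y$ and a report at a lower adoption level is a garbling of a report at any higher level.

**Theorem 3.**

*(a) If $p(1-y)\ge\tau$, then $P^*(y)=P^0$.*

*(b) If $p(1-y)<\tau$, take $h_0=p(1-y)$ and $h_1=p(1)$, and let $s^*$ be the largest $s$ with $Q^*(s)\ge\tau s$. Then*
$$P^*(y)=p(1)-\big(p(1)-p(1-y)\big)s^* .$$
*A threshold rule attains this value. It displays false warnings for exactly $r$ times as long as true ones.*

*(c) If $p(0)<\tau<p(1)$ and the sensor is informative, then $P^*(y)<P^0$ if and only if $y>1-p^{-1}(\tau)$.*

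*(d) If the sensor improves with adoption, then $P^*$ is weakly decreasing.*

## 4. Proofs

The argument has three parts.

- We solve a Bellman equation inside a class of functions with bounded curvature. The bound forces the optimal action to switch only once.
- We show that threshold rules realize every frequency.
- We combine these facts with the equilibrium conditions.

### 4.1 An Invariant Curvature Bound

Define
$$H(m,z)=\max_{u\in[h_0,h_1]}\big[(u-m)z-um\big].$$
The maximum is attained at $h_1$ when $z\ge m$ and at $h_0$ when $z\le m$. Every $u$ attains it when $z=m$.

**Proposition 4.** *Let $b>0$ and $\theta\in(0,1)$. There are $G\in C^1[0,1]$ and constants $c,\kappa$ such that*
$$b\big[H(m,G'(m))+cm\big]+\sigma(KG-G)(m)-\eta G(m)=\kappa\quad\text{on }[0,1],\tag{6}$$
*with $G'(m)\ge m$ for $m\le\theta$ and $G'(m)\le m$ for $m\ge\theta$.*

Put $v(m)=m(1-m)$, and note the identity
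$$v(z)=v(m)+(1-2m)(z-m)-(z-m)^2.\tag{7}$$
Let $\mathcal C$ be the set of $G\in C^1[0,1]$ whose derivative $z=G'$ is weakly increasing, takes values in $[0,1]$, is locally Lipschitz on $(0,1)$, and satisfies
$$v(m)\,z'(m)\le v(z(m))\quad\text{a.e.}\tag{8}$$
Condition (8) says that the log-odds of the slope grow no faster than the log-odds of the belief. Let $\mathcal C_0\subset\mathcal C$ consist of the functions for which $z$ is Lipschitz on $[0,1]$.

**Lemma 5.** *(a) If $G\in\mathcal C$, then $(G'(m)-m)/v(m)$ is weakly decreasing on $(0,1)$.*

*(b) Every sequence in $\mathcal C$ with $G_n(0)=0$ has a uniformly convergent subsequence. A uniform limit of functions in $\mathcal C$ belongs to $\mathcal C$, and the derivatives converge locally uniformly on $(0,1)$.*

**Proof (Lemma 5).** By (8) and (7),
$$v(m)^2\Big(\frac{z-m}{v(m)}\Big)'=v(m)(z'-1)-(1-2m)(z-m)\le-(z-m)^2 ,$$
which proves (a).

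For (b), the functions are $1$-Lipschitz and their derivatives satisfy $0\le z'\le1/(4v)$. The Arzelà–Ascoli theorem gives both convergence claims. The integrated form of (8) passes to the limit. The limiting derivative is monotone and bounded, so it extends continuously to the endpoints. ∎

The next lemma is the reason that the sensor can be arbitrary.

**Lemma 6.** *The operator $K$ does not increase Lipschitz constants, and it maps $\mathcal C_0$ into $\mathcal C_0$.*

**Proof (Lemma 6).** A report with $f_0(\omega)f_1(\omega)=0$ contributes an affine term to $KG$. For every other report, $m\mapsto m_\omega$ is a smooth diffeomorphism of $[0,1]$. Hence $KG$ has a Lipschitz derivative whenever $G$ does.

For $m\in(0,1)$, direct calculation gives
$$\frac{dm_\omega}{dm}=\frac{v(m_\omega)}{v(m)},\qquad L_\omega'=L_\omega\,\frac{m_\omega-m}{v(m)},\qquad (L_\omega m_\omega)''=0 .$$
Let $M$ be the random posterior, so that $\mathbb EM=m$. Differentiating $KG$ yields
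$$v(m)(KG)'(m)=\mathbb E\Big[v(M)\,G'(M)+(M-m)^2\,\frac{G(M)-G(m)}{M-m}\Big],\tag{9}$$
$$v(m)^2(KG)''(m)=\mathbb E\big[v(M)^2G''(M)\big]\quad\text{a.e.},\tag{10}$$
where terms with zero weight are omitted.

Since $\mathbb E[v(M)+(M-m)^2]=v(m)$, equation (9) expresses $(KG)'(m)$ as a convex combination of derivatives and chord slopes of $G$. This proves the Lipschitz claim for smooth $G$, and hence for all Lipschitz $G$ by approximation.

Now let $G\in\mathcal C_0$. Then $(KG)'\in[0,1]$ by (9), and $KG$ is convex by (10). The function $v$ is concave and nonnegative on $[0,1]$. Apply Jensen's inequality to the convex combination (9), discard the chord terms, and use (8) and (10):
$$v(m)\,v\big((KG)'(m)\big)\ \ge\ \mathbb E\big[v(M)\,v(G'(M))\big]\ \ge\ \mathbb E\big[v(M)^2G''(M)\big]=v(m)^2(KG)''(m).$$
This is (8) for $KG$. ∎

Optimal control between reports preserves the same class. The construction below uses the most-rapid-approach idea of Spence and Starrett (1975).

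**Lemma 7.** *Let $\delta>0$, $k\ge0$, $\lambda=\delta+k$, and $c\in[h_0,\,1+\delta+h_1]$. For each $F\in\mathcal C_0$, there is $G\in\mathcal C_0$ with*
$$\lambda G(m)=H(m,G'(m))+cm+kF(m)\quad\text{on }[0,1].\tag{11}$$

**Proof (Lemma 7).** Put $g=F'$ and $\rho(m)=c+kg(m)-(2+\lambda)m$.

*Step 1: the sign of $\rho$.* We have
$$\frac{\rho(m)}{v(m)}=\frac cm-\frac{2+\delta-c}{1-m}+k\,\frac{g(m)-m}{v(m)} .$$
Since $0\le c\le2+\delta$, Lemma 5(a) shows that this is strictly decreasing. Also $\rho(0)\ge0\ge\rho(1)$. Thus $\rho$ has a zero $m^*\in[0,1]$, with $\rho>0$ on $(0,m^*)$ and $\rho<0$ on $(m^*,1)$.

*Step 2: construction.* We find a point $\vartheta\in[0,1]$ and a Lipschitz function $w$ that vanishes at $\vartheta$, is nonnegative to its left and nonpositive to its right, and satisfies
$$(1+\lambda)w=\rho+(u-m)w'\quad\text{a.e.}\tag{12}$$
Here $u=h_1$ on the left side of $\vartheta$ and $u=h_0$ on the right side.

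For constant $u$, consider the trajectory $m_t=u+(m-u)e^{-t}$. The function
$$W_u(m)=\int_0^\infty e^{-(1+\lambda)t}\rho(m_t)\,dt$$
is a Lipschitz solution of (12). Integrating the linear part of $\rho$ gives
$$m+W_u(m)=\int_0^\infty e^{-(1+\lambda)t}\big[c-u+kg(m_t)\big]\,dt.\tag{13}$$
The bounds on $c$ therefore imply $W_{h_0}(0)\ge0\ge W_{h_1}(1)$. Choose $\vartheta$ as follows.

- If $m^*\in[h_0,h_1]$, let $\vartheta=m^*$.
- If $m^*<h_0$, then $W_{h_0}<0$ on $[m^*,1]$. Let $\vartheta<m^*$ be its largest zero.
- If $m^*>h_1$, then $W_{h_1}>0$ on $[0,m^*]$. Let $\vartheta>m^*$ be its smallest zero.

Call a side *finite* if its trajectories reach $\vartheta$ in finite time, and *infinite* otherwise. The left side is finite when $\vartheta<h_1$, and the right side is finite when $\vartheta>h_0$. On an infinite side, put $w=W_u$. On a finite side, stop the integral defining $W_u$ when the trajectory reaches $\vartheta$. In both cases (12) holds.

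On a finite left side we have $\vartheta\le m^*$, so $\rho\ge0$ along the trajectories and $w\ge0$. On an infinite left side, either the third case above holds or $\vartheta=m^*=h_1$. In both cases $w\ge0$ and $w(\vartheta)=0$. The right side is symmetric.

On a finite side, (12) is nonsingular up to $\vartheta$, so $w'$ is Lipschitz there. On an infinite side, $w'$ is bounded, and it is locally Lipschitz away from $m=u$. Thus $w$ has the required properties.

Put $z=m+w$ and define $G=[H(m,z)+cm+kF]/\lambda$. The sign of $w$ gives $H(m,z)=uw-mz$ on each side. Differentiating and using (12) gives $G'=z$, so (11) holds.

It remains to show that $G\in\mathcal C_0$. The substitution
$$(m,z,g,u,c)\mapsto(1-m,\;1-z,\;1-g,\;1-u,\;2+\delta-c)$$
exchanges the two sides and preserves the hypotheses and (8). We may therefore work on the left side, where $u=h_1$ and $z\ge m$. Along a nonconstant trajectory, (12) and its derivative give
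$$\frac{dz}{dt}=(1+\delta)z+u-c+k(z-g),\qquad \frac{dz'}{dt}=(2+\lambda)z'-kg'.\tag{14}$$

*Step 3: monotonicity and range.* On an infinite side, $z$ is weakly increasing by (13).

On a finite left side, (12) gives $(h_1-\vartheta)(1-z'(\vartheta-))=\rho(\vartheta)$. If $\vartheta=m^*$, this is zero. Otherwise $\vartheta<m^*<h_0$ and the right side is infinite, so
$$0\le\rho(\vartheta)=(h_0-\vartheta)\big(1-z'(\vartheta+)\big)\le h_0-\vartheta .$$
In both cases,
$$0\le z'(\vartheta-)\le1.\tag{15}$$
Since $g'\ge0$, equation (14) shows that a negative value of $z'$ would only decrease until the trajectory reaches $\vartheta$. This would contradict (15).

Hence $z$ is weakly increasing on $[0,1]$. Since $w(0)\ge0\ge w(1)$, it takes values in $[0,1]$.

*Step 4: the curvature bound.* Define
$$\xi=v(z)-v(m)z',\qquad N=\frac um+\frac{1-u}{1-m}.$$
Then $v(m)N=(1-2m)(u-m)+2v(m)$, and (14) gives
$$\frac{d\xi}{dt}=(N+\lambda)\xi-(N+\lambda)v(z)+(1-2z)\frac{dz}{dt}+k\,v(m)g' .$$
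By (8) for $F$ and by (7),
$$v(m)g'\le v(g)\le v(z)+(1-2z)(g-z).$$
Substituting this and (14), we obtain
$$\frac{d\xi}{dt}\le(N+\lambda)\xi-B,\qquad B=(N+\delta)v(z)-(1-2z)\big[(1+\delta)z+u-c\big].$$
Because $m\le z\le1$, we have $Nv(z)\ge u(1-z)+(1-u)v(z)$. Expanding with $u=h_1$ gives
$$B\ge c(1-z)^2+(1+\delta+h_1-c)z^2\ge0 .$$

Suppose that $\xi(m)<0$ at some $m\in(0,\vartheta)$ with $m\ne u$. Then $\xi(m_t)\le e^{\lambda t}\xi(m)$ for as long as the trajectory stays on the left side. On an infinite side, this contradicts the boundedness of $z'$. On a finite side, it contradicts
$$\xi(\vartheta-)=v(\vartheta)\big(1-z'(\vartheta-)\big)\ge0,$$
which follows from (15). Thus (8) holds. ∎

We now iterate the two invariance lemmas.

**Proof (Proposition 4).** Put $k=\sigma/b$ and fix $\delta>0$. Suppose that $G_1,G_2\in C^1[0,1]$ solve (11) with data $(c_1,F_1)$ and $(c_2,F_2)$. At a maximum point $m$ of $G_1-G_2$, we have $(u-m)(G_1'-G_2')\le0$ for every $u\in[0,1]$, even if $m$ is an endpoint. Hence $H(m,G_1')\le H(m,G_2')$ there. Exchanging the roles of the two functions gives, in the supremum norm,
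$$\lambda\|G_1-G_2\|\le|c_1-c_2|+k\|F_1-F_2\|.\tag{16}$$

Fix $c\in[h_0,1+\delta+h_1]$. Starting from the zero function, repeatedly replace $G$ by the solution of (11) with $F=KG$. By Lemmas 6 and 7, the iterates stay in $\mathcal C_0$. By (16), this map is a contraction with factor $k/\lambda<1$. By Lemma 5(b), the limit $G_c$ lies in $\mathcal C$ and satisfies
$$\delta G_c=H(m,G_c')+cm+k(KG_c-G_c)\tag{17}$$
on $(0,1)$, and hence on $[0,1]$ by continuity.

Inequality (16) also shows that this solution is unique and that $\delta\|G_{c_1}-G_{c_2}\|\le|c_1-c_2|$. By Lemma 5(b), $G_c'(\theta)$ is continuous in $c$. For $c=h_0$ the solution is $0$, and for $c=1+\delta+h_1$ it is $m+h_1/\delta$. Some intermediate $c$ therefore gives $G_c'(\theta)=\theta$.

If $\eta>0$, take $\delta=\eta/b$. Then (17) is (6) with $\kappa=0$.

If $\eta=0$, choose such a $c$ for each $\delta$ and let $\delta\downarrow0$. The values of $c$ are bounded, and (17) at $m=0$ gives $\delta G_c(0)\in[0,1]$. By Lemma 5(b), these two numbers and the functions $G_c-G_c(0)$ converge along a subsequence. The limit $G\in\mathcal C$ satisfies (6) and $G'(\theta)=\theta$.

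In both cases, Lemma 5(a) gives the required sign of $G'(m)-m$. ∎

### 4.2 Long-Run Behavior of Threshold Rules

**Proposition 8.** *The frequency and coverage of a threshold rule exist as ordinary limits and do not depend on the initial belief. Every $s\in[0,1]$ is the frequency of some threshold rule.*

**Proof (Proposition 8).** Fix a threshold rule $a(\cdot)$. Let $T_tF(m)$ be the expectation of $F(m_t)$ when the belief starts at $m$ and noticed renewals are suppressed.

Suppose first that $b>0$. Since $u$ is weakly decreasing in $m$, the flow (4) contracts distances by the factor $e^{-bt}$. Two flows with a common starting point and thresholds $\theta<\theta'$ keep their difference in $[0,\theta'-\theta]$, because outside this interval its derivative points inward. Given the report times, $T_t$ is a composition of flows and copies of $K$. Lemma 6 and a telescoping sum give
$$\operatorname{Lip}(T_tF)\le e^{-bt}\operatorname{Lip}(F),\qquad \|T_t^\theta F-T_t^{\theta'}F\|\le(1+\sigma t)\operatorname{Lip}(F)\,|\theta-\theta'|.\tag{18}$$

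*The case $\eta=0$.* For Lipschitz $F$, the ranges of $T_tF$ are nested intervals. By (18), they shrink to a point uniformly in $\theta$, and that point is continuous in $\theta$. Taking $F(m)=m$ and using (3) shows that $s$ exists and is continuous in $\theta$. The coverage is $Q=\theta s+\langle(m-\theta)_+\rangle$.

*The case $\eta>0$, including $\eta=1$.* For $i=0,1$, define probability measures by
$$\nu_i(F)=\int_0^\infty\eta e^{-\eta t}(KT_tF)(h_i)\,dt .$$
Condition on the last noticed renewal. Along any sequence of horizons on which $s$ exists, every bounded measurable $F$ satisfies
$$\langle F(m)\rangle=s\,\nu_0(F)+(1-s)\,\nu_1(F).\tag{19}$$
In particular, with $s_i=\nu_i(a)$,
$$s=s\,s_0+(1-s)\,s_1.\tag{20}$$
Integrating (4) against $\eta e^{-\eta t}$ shows that the mean of $\nu_i$ is
$$\eta h_i+b(h_1-\Delta s_i).\tag{21}$$

If $s_0=1$, then $\nu_0$ is supported on $[\theta,1]$ and has mean $h_0$, so $h_0\ge\theta$. Likewise, $s_1=0$ implies $h_1\le\theta$. These cannot both hold, so (20) has a unique solution. Thus $s$, and by (19) also $Q$, exist independently of the initial belief. If $b>0$, then (18) and (21) show that $s_0$, $s_1$, and $s$ are continuous in $\theta$.

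*Attaining every frequency.* If $b>0$, the thresholds $0$ and $1$ give frequencies $1$ and $0$, and continuity supplies the rest.

If $b=0$, the measures $\nu_i$ do not depend on the policy, and (19) holds for every alarm policy. Given $s$, choose $(\theta,\gamma)$ so that $a$ has mean $s$ under $s\nu_0+(1-s)\nu_1$. Then $s$ solves (20), so it is the frequency of this rule. ∎

### 4.3 Proofs of Main Theorems

**Proof (Theorem 1).** Proposition 8 gives a threshold rule of frequency $s$. Let $\theta$ be its threshold. If $s\in\{0,1\}$, all policies of frequency $s$ have the same coverage, so assume $s\in(0,1)$.

If $b=0$, every policy of frequency $s$ satisfies
$$Q-\theta s=\langle a\,(m-\theta)\rangle\le\langle(m-\theta)_+\rangle .$$
By (19), the right side depends only on $s$. The threshold rule attains equality.

If $b>0$, then $\theta\in(0,1)$. Take $G$, $c$, and $\kappa$ from Proposition 4. For any alarm policy, define
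$$\Gamma_t=H(m_t,G'(m_t))-\big[(u_t-m_t)G'(m_t)-u_tm_t\big]\ge0 .$$
Substitute (6) into (5) and use $\langle um\rangle=h_1P-\Delta Q$. This gives
$$b\Delta Q=\kappa+b(h_1-c)P+\eta\big[sKG(h_0)+(1-s)KG(h_1)\big]-b\langle\Gamma\rangle .$$
By (3), every term on the right except the last is determined by $s$. Under the threshold rule, $\Gamma_t=0$ by the sign property in Proposition 4. That rule therefore maximizes $Q$. ∎

**Proof (Theorem 2).** Take an equilibrium of a broadcast system. Put $h_0=p(x_{\rm n})$ and $h_1=p(x_{\rm n}+y)$, and define $\alpha_j\in[0,1]$ by
$$p(x_{\rm n}+x_j)=\alpha_jh_0+(1-\alpha_j)h_1 .$$

Form an alarm policy that runs the system internally and, on internal message $j$, warns with probability $\alpha_j$. At a noticed renewal, it uses its seed to sample $j$ conditionally on the message actually shown. Given $j$, the probability that a renewal produces an accident is unchanged. The joint law of states, reports, and internal messages is therefore unchanged. In particular, $P$ is the same, and
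$$s=\sum_j\alpha_j\Pr(j),\qquad Q=\sum_j\alpha_j\Pr(j,A).$$

If $\alpha_j>0$, then $x_j<y$, so care is a best response to $j$. If $\alpha_j<1$, then $x_j>0$, so recklessness is a best response to $j$. Summing over messages gives
$$Q\ge\tau s,\qquad P-Q\le\tau(1-s),\qquad J_{\rm v}=s-Q+r(P-Q).\tag{22}$$

Now replace this policy by the threshold rule of Theorem 1 with the same frequency. By (3), $P$ is unchanged, while $Q$ weakly increases. Both inequalities in (22) survive, and they are exactly the conditions (1) for V2V drivers to be careful when warned and reckless otherwise. The conditions on $x_{\rm n}$ involve only $P$. We have obtained an equilibrium with the same $J_{\rm n}$ and weakly smaller $J_{\rm v}$.

Finally, suppose that $p$ is affine. An assignment that sends message $j$ to a fraction $\mu_j$ of V2V drivers produces an accident at a renewal with probability
$$p\Big(x_{\rm n}+\sum_j\mu_jx_j\Big)=\sum_j\mu_j\,p(x_{\rm n}+x_j).$$
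Drawing one message from $\mu$ and broadcasting it thus preserves the accident process and all the frequencies in (1). This reduces private systems to broadcast systems. ∎

**Proof (Theorem 3).** (a) Here $P^0=\max\{p(0),\tau\}$, and a single message attains it. Every equilibrium has $P\ge p(0)$ by (2). If $P<\tau$, then $x_{\rm n}=1-y$, so (2) gives $P\ge p(1-y)\ge\tau$, a contradiction.

(b) Write $P(s)=h_1-\Delta s$. Randomizing between policies at time zero shows that $Q^*$ is concave. The constant policy $a_t=s$ has coverage $sP(s)$, so
$$sP(s)\le Q^*(s)\le\min\{s,P(s)\}.\tag{23}$$
Hence $Q^*$ is continuous on $[0,1]$. Since $Q^*(0)=0$ and $Q^*(1)=h_0<\tau$, the number $s^*$ exists and satisfies $Q^*(s^*)=\tau s^*$. False warnings occupy a fraction $(1-\tau)s^*=r\tau s^*$ of the time, as claimed.

We next check that $P(s^*)\le\tau$. This is immediate if $h_1\le\tau$. Otherwise, let $\bar s\in(0,1)$ solve $P(\bar s)=\tau$. Then (23) gives $s^*\ge\bar s$.

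The threshold rule of frequency $s^*$ therefore satisfies both inequalities in (22). It forms an equilibrium with $x_{\rm n}=1-y$.

Conversely, an equilibrium with $P<\tau$ has $x_{\rm n}=1-y$. By the proof of Theorem 2, it has $P=P(s)$ for some $s$ with $Q^*(s)\ge\tau s$. Hence $P\ge P(s^*)$. An equilibrium with $P\ge\tau$ satisfies this inequality as well.

(c) Here $P^0=\tau$, and (a) covers $y\le1-p^{-1}(\tau)$. For larger $y$ we have $h_0<\tau<h_1$. The threshold rule of frequency $\bar s$ satisfies
$$Q^*(\bar s)-\tau\bar s=\langle(a-\bar s)(m-\theta)\rangle\ge\min\{\bar s,1-\bar s\}\,\langle|m-\theta|\rangle .$$
Suppose that the last average is zero. Then $\theta=\langle m\rangle=\tau$, and (5) with $G(m)=(m-\tau)^2$ gives
$$\sigma KG(\tau)+\eta\big[\bar sKG(h_0)+(1-\bar s)KG(h_1)\big]=0 .$$
But $KG(\tau)>0$ because $f_0\ne f_1$, and $KG(h_i)\ge(h_i-\tau)^2>0$. Since $\sigma+\eta>0$, this is a contradiction. Thus $Q^*(\bar s)>\tau\bar s$, so $s^*>\bar s$ and $P^*(y)<\tau$.

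(d) Let $y'>y$. If (a) applies at $y$, then $P^*(y')\le P^0=P^*(y)$.

Otherwise, simulate the sensor at $y$ by ignoring events and garbling reports, and run the optimal rule for $y$ internally. Display each of its warnings with probability
$$\alpha=\frac{p(1)-p(1-y)}{p(1)-p(1-y')}.$$
Let non-V2V drivers be reckless, and let V2V drivers be careful exactly when warned. Given an internal warning, a renewal still produces an accident with probability $p(1-y)$. Hence $P=P^*(y)\le\tau$. The displayed warnings have frequency $\alpha s^*$ and coverage $\tau\alpha s^*$, so (1) holds. Thus $P^*(y')\le P^*(y)$. ∎

## 5. Discussion

Theorem 3 separates the roles of adoption and sensing. Under the assumptions of part (c), the mass of drivers who are careful without V2V is $1-p^{-1}(\tau)$. A safety gain is possible exactly when the equipped mass exceeds it, and sensor quality affects only the size of the gain. The gain does not depend on breaking ties: by concavity of $Q^*$, every frequency in $(\bar s,s^*)$ gives an equilibrium in which all preferences are strict.

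The ratio of $r$ false warnings to one true warning is the binding obedience constraint familiar from Kamenica and Gentzkow (2011). Combining it with $Q\le P$ gives, in case (b),
$$P^*(y)\ge\frac{p(1)}{1+(1+r)\big(p(1)-p(1-y)\big)}.\tag{24}$$

Consider the example of Liu et al. (2026), in which $r=3.35$, $p(d)=0.05+0.2\sqrt d$, and $q(y)=0.9\sqrt y$. Their designer cannot issue false warnings. With the same detector, the comparison is as follows.

| Policy class | Adoption needed for a safety gain | Accident probability at $y=1$ |
|---|---|---|
| No warnings | no gain | $0.230$ |
| Best display probability | about $0.79$ | $0.212$ |
| Best broadcast system | about $0.19$ | between $0.133$ and $0.137$ |

The lower bound in the last row is (24). The upper bound comes from warning on every detection and adding random warnings until $s=0.565$.

Theorem 1 involves the drivers only through $h_0$ and $h_1$, so it also has consequences for heterogeneous populations. Randomizing at time zero between a threshold rule and the constant policy attains every coverage between $sP$ and $Q^*(s)$. For any population, this two-parameter family reproduces every two-message equilibrium in which warnings lower the reckless mass and are nonnegatively correlated with accidents.

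## 6. Conclusion

For identical drivers on one road, history-dependent V2V broadcast design reduces to choosing a threshold on a Bayesian filter. The reduction holds even though the warnings alter the accident process, because one curvature bound survives both Bayesian updating and optimal control.

Several questions remain open. Our optimum is taken over equilibria, and we do not show that the desired equilibrium is unique. We also do not cover private messages with nonlinear $p$, graded warnings for heterogeneous drivers, or sensors whose accuracy depends on how people drive. On a network where warnings divert traffic, the belief has several dimensions, and a different invariant would be needed.
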